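\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\FAS}{{\rm FAS}}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Global Convergence of the FAS Sawtooth Cycle]{Global Convergence of the FAS Sawtooth Cycle with Sufficient Smoothing for Regular Quasilinear Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The full approximation storage (FAS) scheme is normally run without damping or line search. Its convergence theory, however, is either local or asks that the coarse energies be small perturbations of the fine one. We remove both restrictions for the sawtooth cycle, that is, the V-cycle with $\nu$ post-smoothing steps and no pre-smoothing. The energies are strongly convex with globally Lipschitz derivatives, and they satisfy a consistency condition at the solution whose constant need not be small. With a standard smoother and a stable restriction, the cycle contracts from every initial guess, uniformly in the number of levels, once $\nu$ exceeds a threshold that depends on neither. The contraction takes place in a discrete $H^{1+s}$ norm with a small $s>0$. All assumptions are verified for finite element discretizations of $-\diver DW(\nabla u)=f$ on a convex polygon, where $f\in L^2$ and $D^2W$ is bounded, uniformly positive definite and H\"older continuous. The ellipticity ratio and the coarsest mesh are arbitrary. A one-dimensional example shows that the consistency condition cannot be dropped.
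\end{abstract}

\maketitle

\section{Introduction}

Quasilinear elliptic equations describe media whose response depends on the strength of the field, as in magnetostatics or in plasticity with hardening. The basic example is the Euler equation of a convex energy
\begin{equation}\label{eq:model}
E(v)=\int_\Omega W(\nabla v)\dd x-\int_\Omega fv\dd x .
\end{equation}
We study the solution of its finite element discretization by nonlinear multigrid.

One may linearize first and apply multigrid to the linear systems. For strongly monotone problems this route is well understood \cite{BankRose,HPSV}. The full approximation storage (FAS) scheme of Brandt \cite{Brandt} does not linearize. It smooths by nonlinear relaxation, and on each coarse grid it treats the rediscretized equation with a right-hand side that carries the fine grid residual. No Jacobian is stored, the work per cycle is proportional to the number of unknowns, and the corrections are added without any safeguard. Computations for strongly nonlinear problems can be found in \cite{BHJ,BuelerFarrell}.

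The theory covers much less. The theorem of Hackbusch \cite{Hackbusch} concerns the W-cycle with many smoothing steps, on fine meshes and near the solution. Reusken \cite{Reusken1,Reusken2} treated mildly nonlinear problems and obtained a local result for the V-cycle. Global convergence is known after the method has been changed so that a merit function decreases. This can be done by damping \cite{HackbuschReusken}, by line searches or trust regions \cite{Nash,WenGoldfarb,GST}, or by minimizing the fine grid energy in every subspace \cite{TaiXu}.

Our starting point is the work of Chen, Hu and Wise \cite{CHW}, who analyze FAS as an inexact subspace correction method. Without a line search, they prove global and uniform convergence if the Hessians of the fine and the local energies differ by less than $\mu/2$ throughout a sublevel set, where $\mu$ is the constant of strong convexity. In their algorithm the fine grid residual is recomputed before each correction. For a semilinear equation the smallness condition can be met by refining the coarsest mesh. For \eqref{eq:model} refinement does not help. The fine problem sees $D^2W$ at the gradient of the iterate, and the coarse problem sees it at the gradient of the restricted iterate. If the iterate oscillates, these matrices may differ by the full ellipticity ratio of $W$ on any mesh, and the coarse correction may overshoot by that factor. Even linear V-cycles with rediscretized coarse operators can diverge \cite{Wong}.

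We show that FAS nevertheless converges globally for such problems, provided that the solution is regular and enough post-smoothing is used. We consider the unmodified V$(0,\nu)$-cycle, also called the sawtooth cycle. Let $D^2W$ be bounded, uniformly positive definite and H\"older continuous. Let $\Omega$ be a convex polygon, let $f\in L^2(\Omega)$, and let $u$ be the finite element solution with zero boundary values. With nonlinear Gauss--Seidel smoothing and restriction by injection, we prove that
\begin{equation}\label{eq:intro}
\|\FAS_\nu(v)-u\|_{1+s}\le C\nu^{-s/2}\,\|v-u\|_{1+s}\qquad\text{for all } v,
\end{equation}
whenever $s>0$ is small and $\nu$ is large. Here $\|\cdot\|_{1+s}$ is a discrete $H^{1+s}$ norm. The range of $s$, the constant $C$ and the threshold for $\nu$ depend on the problem, but not on the number of levels and not on $v$. The ellipticity ratio, the size of $f$ and the coarsest mesh are arbitrary. The same result holds in three dimensions, with a stable restriction, if the exact solution belongs to $W^{2,3}$ and the discretization error in $W^{1,3}$ is of first order. Both statements follow from one abstract result, Theorem~\ref{thm:main}. We know of no earlier global convergence theorem for unmodified FAS that allows an arbitrarily strong nonlinearity in the principal part.

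The proof does not show that the energy decreases. It rests on the following mechanism. An error component may produce, through the coarse problems, a new error of larger amplitude. What survives the post-smoothing has a frequency that is lower by a factor of about $\sqrt\nu$. In $H^{1+s}$ this shift is worth $\nu^{-s/2}$, which outweighs any fixed amplification. The main task is to prevent the amplification from compounding over the levels. For this we use lower and upper bounds for the energy decay as in \cite{CHW}, but we apply them to the levels within one cycle.

Several tools come from elsewhere. The way we combine the two bounds is the hole-filling argument of Widman \cite{Widman}, and it is related to the summability criterion for adaptive methods in \cite{CFPP}. We regard the upward half of the cycle as a perturbed cascadic iteration \cite{BornemannDeuflhard}. Scales of mesh-dependent norms and large numbers of smoothing steps are familiar from linear multigrid theory \cite{BankDupont,Brenner}; see \cite{LLWX} for recent linear results in other non-energy norms.

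The result has limits. The threshold for $\nu$ that comes from the proof is large, and we claim nothing below it. Pre-smoothing is not covered. Our Lipschitz condition is global, while that of \cite{CHW} is imposed on a sublevel set. Thus our theorem does not contain theirs.

Section~\ref{sec:assumptions} gives the abstract problem and the assumptions. Section~\ref{sec:smoother} proves a smoothing property for nonlinear relaxation. The FAS cycle is defined and analyzed in Section~\ref{sec:FAS}. In Section~\ref{sec:application} we verify the assumptions for \eqref{eq:model} and give an example of non-convergence for rough data.

\section{Problem and Assumptions}\label{sec:assumptions}

Let $\V_0\subset\V_1\subset\dots\subset\V_J=\V$, with $J\ge1$, be finite-dimensional real spaces with an inner product $(\cdot,\cdot)$. Let $Q_k$ be the orthogonal projection onto $\V_k$, and put $Q_{-1}=0$ and $P_k=Q_k-Q_{k-1}$. For $t\in\R$ define
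\[
\|v\|_t^2:=\sum_{k=0}^J4^{tk}(P_kv,P_kv).
\]
In the application $\|\cdot\|_0$ is the $L^2$ norm and $\|\cdot\|_1$ is equivalent to the $H^1$ norm. The projections $P_k$ are mutually orthogonal in each of these norms. On every $\V_k$ the norm $\|\cdot\|_{-1}$ is dual to $\|\cdot\|_1$, and
\begin{equation}\label{eq:inverse}
\|v\|_t\le\|v\|_{t+t'}\le2^{t'k}\|v\|_t,\qquad v\in\V_k,\quad t'\ge0 .
\end{equation}

On each level we are given a differentiable energy $E_k:\V_k\to\R$. We write $E=E_J$, and the problem is to find
\[
u=\mathop{\rm argmin}_{v\in\V}E(v).
\]
The derivative $E_k'(v)$ is identified with an element of $\V_k$ through $(\cdot,\cdot)$. The restriction of a residual to level $k$ is then given by $Q_k$.

In Sections~\ref{sec:assumptions}--\ref{sec:FAS} we write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the constants in the assumptions (E1), (E2), (P), (AP) and (S) below. In particular $C$ is independent of $J$, of the level, of the number of sweeps and of the iterates. A subscript, as in $\lesssim_s$, indicates a further dependence.

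\subsection{Assumptions on the Energies}
We assume that there are constants $\mu,L>0$ such that the following hold for all $k$ and all $v,w\in\V_k$.
\begin{itemize}
\item[(E1)] (Strong convexity): $(E_k'(w)-E_k'(v),w-v)\ge\mu\|w-v\|_1^2$.
\item[(E2)] (Lipschitz continuity): $\|E_k'(w)-E_k'(v)\|_{-1}\le L\|w-v\|_1$.
\end{itemize}
Let $F$ be obtained from $E_k$ by a translation and the addition of an affine function. Then $F$ has a unique minimizer, and integration along a segment gives
\begin{equation}\label{eq:trap}
\frac\mu2\|w-v\|_1^2\le F(w)-F(v)-(F'(v),w-v)\le\frac L2\|w-v\|_1^2 .
\end{equation}

\subsection{Assumptions on the Space Decomposition}
FAS restricts the iterate as well as the residual. We allow a different operator for this purpose.
\begin{itemize}
\item[(P)] (Stable restriction): $\Pi_k$ is a linear projection of $\V$ onto $\V_k$, and
\[
\|\Pi_kv\|_0\le C_P\,2^{l-k}\|v\|_0,\qquad v\in\V_l,\quad l\ge k .
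\]
\end{itemize}
The factor $2^{l-k}$ will allow us to use injection in two dimensions.

\begin{lemma}\label{lm:Pi}
If {\rm(P)} holds, then for all $v\in\V$,
\[
\|v-\Pi_kv\|_1+2^k\|v-\Pi_kv\|_0\lesssim\sum_{l>k}\|P_lv\|_1 .
\]
\end{lemma}
\begin{proof}
We have $v-\Pi_kv=\sum_{l>k}(P_lv-\Pi_kP_lv)$. For $l>k$, $2^k\|P_lv\|_0\le\|P_lv\|_1$. By \eqref{eq:inverse} and (P), also $\|\Pi_kP_lv\|_1\le2^k\|\Pi_kP_lv\|_0\le C_P\|P_lv\|_1$.
\end{proof}

The levels are linked by a single assumption. It concerns the derivatives centered at the restricted solution,
\[
A_k(v):=E_k'(\Pi_ku+v)-E_k'(\Pi_ku),\quad v\in\V_k,\qquad A:=A_J=E'(u+\cdot\,).
\]
\begin{itemize}
\item[(AP)] (Approximation property at the solution): There are $B\ge0$ and $\sigma\in(0,1]$ such that
\[
\|A(v)-A_k(v)\|_{-1}\le B\,2^{-\sigma k}\|v\|_{1+\sigma},\qquad v\in\V_k,\quad 0\le k\le J.
\]
\end{itemize}

\begin{remark}
The difference in (AP) has two orthogonal parts. The bound for $Q_kA(v)-A_k(v)$ takes the place of the approximation property in \cite{CHW}. The bound for $(I-Q_k)A(v)$ is a strengthened Cauchy--Schwarz inequality at the one base point $u$. The constant $B$ may be large. For $v=P_kv$ the right-hand side equals $B\|v\|_1$, so for oscillatory $v$ nothing is asked beyond (E2).
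\end{remark}

The next elementary lemma will be used twice.

\begin{lemma}[Hole Filling]\label{lm:sequence}
Let $0<q<1$ and $K\ge1$. There is $s_*=s_*(q,K)>0$ with the following property. If non-negative numbers $a_k,c_k$, $0\le k\le n$, satisfy
\begin{equation}\label{eq:tail}
\sum_{l=k+1}^na_l\le K\sum_{l=0}^kq^{k-l}a_l+c_k,\qquad0\le k\le n,
\end{equation}
then for $0<s\le s_*$,
\[
\sum_{k=0}^n4^{sk}a_k\le2(K+1)a_0+3\sum_{k=0}^n4^{sk}c_k .
\]
\end{lemma}
\begin{proof}
Choose $s_*$ so that $\omega=4^s$ satisfies $q\omega<1$ and $K(\omega-1)/(1-q\omega)\le1/2$ for $s\le s_*$. Then also $\omega-1\le1/2$. Multiplying \eqref{eq:tail} by $(\omega-1)\omega^k$ and summing over $k$, we get
\[
\sum_l(\omega^l-1)a_l\le\frac12\sum_l\omega^la_l+\frac12\sum_k\omega^kc_k .
\]
The case $k=0$ of \eqref{eq:tail} gives $\sum_la_l\le(K+1)a_0+c_0$, and the result follows.
\end{proof}

Its first consequence is that the nonlinear problems have a small amount of regularity, uniformly in the level. This is a discrete nonlinear analogue of results for linear equations whose coefficients are Sobolev multipliers \cite{BGL}.

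\begin{lemma}[Regularity]\label{lm:regularity}
Assume {\rm(E1)} and {\rm(AP)}. There is $\gamma_1>0$, depending only on $\mu$, $B$ and $\sigma$, such that for $0<t\le\gamma_1$,
\[
\|v\|_{1+t}\lesssim_t\|A_n(v)\|_{-1+t},\qquad v\in\V_n,\quad0\le n\le J.
\]
\end{lemma}
\begin{proof}
Put $r=A_n(v)$ and $a_l=\|P_lv\|_1^2$. Let $k\le n$ and $z=Q_kv$. Since $A_k(z)\in\V_k$, two applications of (AP) give
\[
\|(I-Q_k)A_n(z)\|_{-1}\le\|A_n(z)-A_k(z)\|_{-1}\le2B\,2^{-\sigma k}\|z\|_{1+\sigma}.
\]
By (E1), $\mu\|v-z\|_1^2\le(r-A_n(z),(I-Q_k)v)$. Therefore
\[
\mu\|v-z\|_1\le\|(I-Q_k)r\|_{-1}+2B\,2^{-\sigma k}\|z\|_{1+\sigma},
\]
and squaring yields
\[
\sum_{l>k}a_l\le\frac{8B^2}{\mu^2}\sum_{l\le k}4^{-\sigma(k-l)}a_l+\frac2{\mu^2}\|(I-Q_k)r\|_{-1}^2 .
\]
We apply Lemma~\ref{lm:sequence} and take $\gamma_1=s_*$. Because $A_n(0)=0$, (E1) gives $a_0\le\|v\|_1^2\le\mu^{-2}\|r\|_{-1}^2$. Finally,
\[
\sum_k4^{tk}\|(I-Q_k)r\|_{-1}^2\le(4^t-1)^{-1}\|r\|_{-1+t}^2 .\qedhere
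\]
\end{proof}

\section{Nonlinear Smoothers}\label{sec:smoother}

Let $k\ge1$, $\tau\in\V_k$ and $F=E_k-(\tau,\cdot)$. We denote by $z^+=S_k(z;\tau)$ one sweep of a smoother for the equation $E_k'(z)=\tau$. All we assume is the following.
\begin{itemize}
\item[(S)] (Sufficient decay): For all $k\ge1$ and all $z,\tau\in\V_k$,
\[
4^k\|z^+-z\|_0^2+4^{-k}\|F'(z^+)\|_0^2\le C_S\big(F(z)-F(z^+)\big).
\]
\end{itemize}
This is a one-level form of the lower and upper bounds in \cite{CHW}. It is verified for nonlinear Gauss--Seidel in Lemma~\ref{lm:GS}.

A block of $n$ sweeps acts on frequencies above $2^k/\sqrt n$. To express this we use, for $\lambda>0$, the dual pair of norms
\[
\|v\|_{1,\lambda}^2:=\|v\|_1^2+\lambda^2\|v\|_0^2,\qquad
\|r\|_{-1,\lambda}^2:=\sum_{j=0}^J\frac{\|P_jr\|_0^2}{4^j+\lambda^2}.
\]
They satisfy $\|r\|_{-1,\lambda}\le\min\{\|r\|_{-1},\lambda^{-1}\|r\|_0\}$ and
\begin{equation}\label{eq:band}
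\|P_jr\|_{-1}\le\sqrt2\,\|r\|_{-1,\lambda}\qquad\text{if }\lambda\le2^j .
\end{equation}

\begin{lemma}\label{lm:window}
Assume {\rm(E1)}, {\rm(E2)} and {\rm(S)}. Let $z_0,\dots,z_n$, $n\ge1$, be consecutive iterates of $S_k(\cdot\,;\tau)$. Put $D=F(z_0)-F(z_n)$ and $\lambda=2^k/\sqrt n$. Then
\[
\|z_n-z_0\|_{1,\lambda}^2+\|F'(z_n)\|_{-1,\lambda}^2\lesssim D\lesssim\|F'(z_0)\|_{-1,\lambda}^2 .
\]
\end{lemma}
\begin{proof}
Sum (S) over the $n$ sweeps. The Cauchy--Schwarz inequality gives $\lambda^2\|z_j-z_i\|_0^2\le C_SD$ for all $i,j$. Moreover, there is an index $i$ with $\|F'(z_i)\|_0^2\le C_S\lambda^2D$. Fix this $i$. The energies decrease along the iterates, so \eqref{eq:trap} shows that for every $j$,
\[
\frac\mu2\|z_j-z_i\|_1^2\le D+\|F'(z_i)\|_0\|z_j-z_i\|_0\le(1+C_S)D .
\]
Hence $\|z_n-z_0\|_{1,\lambda}^2\lesssim D$, and
\[
\|F'(z_n)\|_{-1,\lambda}\le\lambda^{-1}\|F'(z_i)\|_0+L\|z_n-z_i\|_1\lesssim\sqrt D .
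\]
By convexity, $D\le(F'(z_0),z_0-z_n)\lesssim\|F'(z_0)\|_{-1,\lambda}\sqrt D$. This is the second inequality.
\end{proof}

Assumption (S) does not make the residual norms decrease. Still, the high frequency part of the last residual is small.

\begin{theorem}[Smoothing Property]\label{thm:smoothing}
Assume {\rm(E1)}, {\rm(E2)} and {\rm(S)}. There is $\gamma_2>0$, depending only on $\mu$, $L$ and $C_S$, with the following property. Let $z_0,\dots,z_\nu$ be consecutive iterates of $S_k(\cdot\,;\tau)$, and let $p\ge0$ be an integer with $4^p\le\nu$. Then for $\max\{0,k-p\}\le j\le k$,
\[
\|P_jF'(z_\nu)\|_{-1}\lesssim4^{-\gamma_2(j+p-k)}\big(F(z_0)-F(z_\nu)\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Let $D_n=F(z_{\nu-n})-F(z_\nu)$ be the decay in the last $n$ sweeps. Suppose that $2n\le\nu$ and put $\lambda=2^k/\sqrt n$. We apply Lemma~\ref{lm:window} to the last $n$ sweeps and to the $n$ sweeps before them:
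\[
D_n\lesssim\|F'(z_{\nu-n})\|_{-1,\lambda}^2\lesssim D_{2n}-D_n .
\]
Thus $D_n\le\theta D_{2n}$ with a constant $\theta=:4^{-\gamma_2}<1$. For $n=4^{k-j}$ we double $2(j+p-k)$ times and obtain
\[
D_n\le\theta^{2(j+p-k)}D_{4^p}\le\theta^{2(j+p-k)}D_\nu .
\]
For this $n$ we have $\lambda=2^j$. So \eqref{eq:band} and Lemma~\ref{lm:window} give $\|P_jF'(z_\nu)\|_{-1}^2\lesssim D_n$.
\end{proof}

\section{The FAS Sawtooth Cycle}\label{sec:FAS}

Throughout this section (E1), (E2), (P), (AP) and (S) are assumed.

\subsection{Algorithm Definition}

\begin{algorithm}\label{alg:FAS}
Given $v\in\V$ and $\nu\ge1$, compute $\FAS_\nu(v)$ as follows.
\begin{enumerate}
\item For $k=J,\dots,0$, form the coarse approximations and the $\tau$-perturbations
\[
\xi_k=\Pi_kv,\qquad\tau_k=E_k'(\xi_k)-Q_kE'(v).
\]
\item Solve $E_0'(w_0)=\tau_0$ in $\V_0$.
\item For $k=1,\dots,J$, apply $\nu$ sweeps of $S_k(\cdot\,;\tau_k)$ to $\xi_k+(w_{k-1}-\xi_{k-1})$, and call the result $w_k$.
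\item Set $\FAS_\nu(v)=w_J$.
\end{enumerate}
\end{algorithm}

Observe that $\tau_J=0$ and
\[
\tau_{k-1}=E_{k-1}'(\xi_{k-1})-Q_{k-1}\big(E_k'(\xi_k)-\tau_k\big).
\]
For injection and for $\Pi_k=Q_k$ we also have $\xi_{k-1}=\Pi_{k-1}\xi_k$. So Algorithm~\ref{alg:FAS} is Brandt's recursive V$(0,\nu)$-cycle, written as a loop. Every correction has step size one, and the smoother on level $k$ evaluates only $E_k$.

\subsection{Estimates of the $\tau$-Perturbations}
Fix $v$ and $\nu$, and let $e=v-u$. We measure everything on level $k$ relative to $\Pi_ku$. Put
\[
x_k=w_k-\Pi_ku,\qquad d_k=(\Pi_k-\Pi_{k-1})e,\qquad y_k=x_{k-1}+d_k ,
\]
the last two for $k\ge1$. The new error is $x_J$. The smoother on level $k$ leads from $y_k$ to $x_k$ and decreases
\[
F_k(x):=E_k(\Pi_ku+x)-(\tau_k,x).
\]
By the definition of $\tau_k$,
\begin{equation}\label{eq:Fk}
F_k'(x)=A_k(x)-b_k,\qquad b_k:=A_k(\Pi_ke)-Q_kA(e),\qquad b_J=0 .
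\end{equation}
Let $r_k=F_k'(x_k)$ and $\lambda_k=2^k/\sqrt\nu$, and define
\[
\delta_0:=0,\qquad\delta_k:=\big(F_k(y_k)-F_k(x_k)\big)^{1/2},\quad k\ge1 .
\]
We set $y_0=x_0$. Since $r_0=0$, Lemma~\ref{lm:window} gives
\begin{equation}\label{eq:level}
\|x_k-y_k\|_{1,\lambda_k}+\|r_k\|_{-1,\lambda_k}\lesssim\delta_k,\qquad0\le k\le J.
\end{equation}

Now fix $\gamma:=\min\{\sigma,\gamma_1,\gamma_2\}$, and write $N_k(z):=2^{-\gamma k}\|z\|_{1+\gamma}$. By (AP) and \eqref{eq:inverse},
\begin{equation}\label{eq:APgamma}
\|A(z)-A_k(z)\|_{-1}\le BN_k(z),\qquad N_k(z)\le\|z\|_1,\qquad z\in\V_k .
\end{equation}
For a non-negative sequence $c=(c_0,\dots,c_J)$ define
\[
|c|_s^2:=\sum_{k=0}^J4^{sk}c_k^2,\qquad(Tc)_k:=\sum_{l<k}2^{-\gamma(k-l)}c_l+\sum_{l\ge k}c_l .
\]
If $0<s\le\gamma/2$, then $2^{sk}(Tc)_k\le\sum_l2^{-s|k-l|}2^{sl}c_l$. Young's convolution inequality therefore gives
\begin{equation}\label{eq:Young}
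|Tc|_s\lesssim_s|c|_s,\qquad0<s\le\gamma/2 .
\end{equation}
The perturbations on level $k$ will be measured by
\[
\varepsilon:=T\big((\|P_le\|_1)_l\big),\qquad m_k:=N_k(x_k),\qquad\eta_k:=\varepsilon_k+m_k+m_{k-1},
\]
with $m_{-1}=0$. The sequence $\varepsilon$ is controlled by the old error, since \eqref{eq:Young} gives
\begin{equation}\label{eq:eps}
|\varepsilon|_s\lesssim_s\|e\|_{1+s},\qquad 0<s\le\gamma/2.
\end{equation}
The sequence $m$ depends on the new iterates and will be absorbed at the end.

\begin{lemma}\label{lm:perturbation}
We have $\|d_k\|_{1,2^k}\lesssim\varepsilon_k$ for $k\ge1$ and $\|b_k\|_{-1}\lesssim\varepsilon_k$ for $k\ge0$. For every $z$ on the segment from $y_k$ to $x_k$,
\begin{equation}\label{eq:consistent}
\|F_k'(z)-A(z)\|_{-1}\lesssim\eta_k .
\end{equation}
\end{lemma}
\begin{proof}
The bound for $d_k=(e-\Pi_{k-1}e)-(e-\Pi_ke)$ follows from Lemma~\ref{lm:Pi}. Next,
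\[
b_k=\big[A_k(\Pi_ke)-A_k(Q_ke)\big]+Q_k\big[A_k(Q_ke)-A(Q_ke)\big]+Q_k\big[A(Q_ke)-A(e)\big].
\]
By (E2), \eqref{eq:APgamma} and Lemma~\ref{lm:Pi},
\[
\|b_k\|_{-1}\le L\|\Pi_ke-Q_ke\|_1+BN_k(Q_ke)+L\|e-Q_ke\|_1\lesssim\varepsilon_k .
\]
For $k\ge1$ we have $N_k(y_k)\le m_{k-1}+\|d_k\|_1\lesssim\eta_k$. Since $N_k$ is a norm, $N_k(z)\lesssim\eta_k$ on the whole segment, and this is also true for $k=0$. Now \eqref{eq:consistent} follows from \eqref{eq:Fk} and \eqref{eq:APgamma}.
\end{proof}

Combining the lemma with \eqref{eq:level}, and using $\lambda_k\le2^k$, we obtain
\begin{align}
\|A(x_k)\|_{-1,\lambda_k}&\lesssim\delta_k+\eta_k,\qquad k\ge0,\label{eq:residual}\\
\|x_k-x_{k-1}\|_{1,\lambda_k}&\lesssim\delta_k+\eta_k,\qquad k\ge1.\label{eq:increment}
\end{align}

\subsection{Lower bound}
Estimating $\delta_{k+1}$ by $\delta_k$ would lose a constant factor on every level. We avoid this by comparing all levels with the one energy
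\[
G(x):=E(u+x),\qquad G'=A,
\]
whose differences telescope. The algorithm never evaluates $G(x_k)$.

\begin{theorem}\label{thm:lower}
For $0\le k\le J$,
\[
G(x_k)-G(x_J)\ge\frac14\sum_{l>k}\delta_l^2-C\Big(\delta_k^2+\sum_{l\ge k}\eta_l^2\Big).
\]
\end{theorem}
\begin{proof}
Let $l\ge1$. We integrate $G'$ and $F_l'$ along the segment from $x_l$ to $y_l$. By \eqref{eq:consistent} and \eqref{eq:level},
\[
G(y_l)-G(x_l)\ge\delta_l^2-C\eta_l\delta_l\ge\frac12\delta_l^2-C\eta_l^2 .
\]
By \eqref{eq:trap}, \eqref{eq:residual} and Lemma~\ref{lm:perturbation},
\begin{align*}
G(y_l)-G(x_{l-1})&\le\|A(x_{l-1})\|_{-1,\lambda_{l-1}}\|d_l\|_{1,\lambda_{l-1}}+\frac L2\|d_l\|_1^2\\
&\le C(\delta_{l-1}+\eta_{l-1})\varepsilon_l+C\varepsilon_l^2\le\frac14\delta_{l-1}^2+C(\eta_{l-1}^2+\eta_l^2).
\end{align*}
Subtract the second estimate from the first and sum over $l=k+1,\dots,J$.
\end{proof}

\subsection{Upper bound}
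After level $k$ the residual is small in the norm $\|\cdot\|_{-1,\lambda_k}$, and the remaining levels move the iterate only a short distance in $\|\cdot\|_0$. This limits the energy that they can remove.

\begin{theorem}\label{thm:upper}
For $0\le k\le J$,
\[
G(x_k)-G(x_J)\le\frac18\sum_{l>k}\delta_l^2+C\Big(\delta_k^2+\sum_{l\ge k}\eta_l^2\Big).
\]
\end{theorem}
\begin{proof}
Let $z=x_k-x_J$ and $a=\|A(x_k)\|_{-1,\lambda_k}$. By \eqref{eq:trap},
\[
G(x_k)-G(x_J)\le a\big(\|z\|_1+\lambda_k\|z\|_0\big)-\frac\mu2\|z\|_1^2\le\frac{a^2}{2\mu}+a\lambda_k\|z\|_0 .
\]
By \eqref{eq:increment} and the Cauchy--Schwarz inequality,
\[
\lambda_k\|z\|_0\le\sum_{l>k}2^{k-l}\lambda_l\|x_l-x_{l-1}\|_0\lesssim\Big(\sum_{l>k}(\delta_l^2+\eta_l^2)\Big)^{1/2}.
\]
Since $a\lesssim\delta_k+\eta_k$ by \eqref{eq:residual}, Young's inequality finishes the proof.
\end{proof}

\subsection{Convergence}
Put $\beta_k:=\sum_{l\ge k}(\delta_l+\eta_l)$. The two bounds control this sequence uniformly in $J$ and $\nu$.

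\begin{corollary}\label{cor:decay}
There is $s_0\in(0,\gamma/2]$, depending only on the constants in the assumptions, such that $|\beta|_s\lesssim_s|\eta|_s$ for $0<s\le s_0$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\sum_{l>k}\delta_l^2\le K\delta_k^2+K(T\eta)_k^2,\qquad0\le k\le J,
\]
with $1\le K\lesssim1$. Let $s_0=\min\{\gamma/2,s_*(1/2,K)\}$. Since $\delta_0=0$, Lemma~\ref{lm:sequence} and \eqref{eq:Young} yield $|\delta|_s\lesssim_s|\eta|_s$. As $\beta\le T(\delta+\eta)$, a second use of \eqref{eq:Young} gives the result.
\end{proof}

The next lemma contains the shift of frequencies described in the introduction.

\begin{lemma}\label{lm:gain}
For $0<t\le\gamma$ and $0\le k\le J$,
\[
\|x_k\|_{1+t}\lesssim_t2^{tk}\|b_k\|_{-1}+\nu^{-t/2}\Big(\sum_{l\le k}4^{tl}\beta_l^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We have $A_k(x_k)=b_k+r_k$. By Lemma~\ref{lm:regularity} and \eqref{eq:inverse}, it is enough to bound $\|r_k\|_{-1+t}$ by the second term. Since $r_0=0$, let $k\ge1$. Choose the integer $p$ with $4^p\le\nu<4^{p+1}$. For $0\le j\le k$ put $l=j+p$.

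Suppose first that $l\le k$. Then $\lambda_l\le2^j$. By \eqref{eq:band}, \eqref{eq:consistent}, \eqref{eq:increment} and \eqref{eq:residual},
\[
\|P_jr_k\|_{-1}\lesssim\|r_k-A(x_k)\|_{-1}+L\|x_k-x_l\|_1+\|A(x_l)\|_{-1,\lambda_l}\lesssim\beta_l .
\]
If $l>k$, Theorem~\ref{thm:smoothing} gives $\|P_jr_k\|_{-1}\lesssim4^{-\gamma(l-k)}\delta_k$. Therefore
\begin{align*}
\|r_k\|_{-1+t}^2&=\sum_{j=0}^k4^{tj}\|P_jr_k\|_{-1}^2\\
&\lesssim4^{-tp}\Big(\sum_{l\le k}4^{tl}\beta_l^2+4^{tk}\delta_k^2\sum_{l>k}4^{(t-2\gamma)(l-k)}\Big)
\lesssim\nu^{-t}\sum_{l\le k}4^{tl}\beta_l^2 .
\end{align*}
In the last step we used $t\le\gamma$, $\delta_k\le\beta_k$ and $4^{-p}<4/\nu$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(E1)}, {\rm(E2)}, {\rm(P)}, {\rm(AP)} and {\rm(S)}. There is $s_0>0$ such that for every $s\in(0,s_0]$ there are constants $C_s$ and $\nu_s$ with
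\[
\|\FAS_\nu(v)-u\|_{1+s}\le C_s\,\nu^{-s/2}\,\|v-u\|_{1+s}\qquad\text{for all }v\in\V\text{ and }\nu\ge\nu_s .
\]
The number $s_0$ depends only on $\mu,L,C_P,B,\sigma$ and $C_S$. The constants $C_s$ and $\nu_s$ depend only on these and on $s$.
\end{theorem}
\begin{proof}
Take $s_0$ from Corollary~\ref{cor:decay}. Lemma~\ref{lm:gain} with $t=\gamma$, together with Lemma~\ref{lm:perturbation}, gives
\[
m_k\lesssim\varepsilon_k+\nu^{-\gamma/2}(T\beta)_k .
\]
Since $|\eta|_s\le|\varepsilon|_s+3|m|_s$, it follows from \eqref{eq:Young} and Corollary~\ref{cor:decay} that
\[
|\eta|_s\le K_s\big(|\varepsilon|_s+\nu^{-\gamma/2}|\eta|_s\big),\qquad K_s\lesssim_s1 .
\]
All sums are finite. So for $\nu\ge\nu_s:=(2K_s)^{2/\gamma}$ we get $|\eta|_s\le2K_s|\varepsilon|_s$. Now we apply Lemma~\ref{lm:gain} with $t=s$ and $k=J$. Because $b_J=0$, Corollary~\ref{cor:decay} and \eqref{eq:eps} give
\[
\|x_J\|_{1+s}\lesssim_s\nu^{-s/2}|\beta|_s\lesssim_s\nu^{-s/2}|\varepsilon|_s\lesssim_s\nu^{-s/2}\|e\|_{1+s}.\qedhere
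\]
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, let $0<s\le s_0$, $0<\rho<1$ and $\nu\ge\max\{\nu_s,(C_s/\rho)^{2/s}\}$. Then for every $u^0\in\V$ the iterates $u^{n+1}=\FAS_\nu(u^n)$ satisfy
\[
\|u^n-u\|_1\le\|u^n-u\|_{1+s}\le\rho^n\|u^0-u\|_{1+s}.
\]
\end{corollary}

\begin{remark}
The absence of pre-smoothing is used in Lemma~\ref{lm:perturbation}, where all the $b_k$ are estimated directly by the fine grid error. With pre-smoothing, $b_k$ would depend on the smoothing done on every finer level. We do not know whether Theorem~\ref{thm:main} remains true in that case.
\end{remark}

\section{Application and a Counterexample}\label{sec:application}

\subsection{A Model Quasilinear Problem}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope and let $f\in L^2(\Omega)$. Let $W\in C^2(\R^d)$ satisfy, for all $\xi,\zeta\in\R^d$,
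\begin{itemize}
\item[(W1)] $\mu_W|\zeta|^2\le D^2W(\xi)\zeta\cdot\zeta\le L_W|\zeta|^2$, with $\mu_W>0$;
\item[(W2)] $|D^2W(\xi)-D^2W(\zeta)|\le M|\xi-\zeta|^\alpha$, with $0<\alpha\le1$.
\end{itemize}
Since $D^2W$ is bounded, we may and do assume $\alpha\le1/2$. An example is $W(\xi)=\frac\epsilon2|\xi|^2+\sqrt{1+|\xi|^2}$ with any $\epsilon>0$. We denote by $u^*$ the minimizer of \eqref{eq:model} in $H_0^1(\Omega)$.

Let $\T_0$ be any conforming simplicial mesh of $\Omega$. Let $\T_1,\dots,\T_J$ be its successive uniform refinements, which are shape regular and quasi-uniform with mesh sizes $h_k\simeq2^{-k}$. Let $\V_k\subset H_0^1(\Omega)$ be the Lagrange finite element space of a fixed degree on $\T_k$, with nodal interpolation operator $I_k$. We take $(\cdot,\cdot)$ to be the $L^2$ inner product and $E_k$ to be the restriction of \eqref{eq:model} to $\V_k$. Then $u$ is the finite element solution. The iterate is restricted in one of two ways:
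\begin{itemize}
\item[(i)] $d=2$ and $\Pi_k=I_k$ (injection);
\item[(ii)] $\Pi_k$ is a projection onto $\V_k$ that is uniformly bounded in the norms of $L^2$ and $W_0^{1,d}$.
\end{itemize}
Case (ii) includes $\Pi_k=Q_k$; see \cite{DDW} and \cite[Lemma~2.1]{LLWX}.

In this subsection the hidden constants depend only on $\Omega$, $\T_0$, the shape regularity, the degree, the bounds in (ii) and the constants in (W1) and (W2). We use the multilevel norm equivalence \cite{Oswald,DahmenKunoth,BornemannYserentant}
\begin{equation}\label{eq:BPX}
\|v\|_1\simeq\|\nabla v\|_{L^2},\qquad v\in\V,
\end{equation}
which holds uniformly in $J$. For $0<s<1/2$ the norm $\|\cdot\|_{1+s}$ is likewise equivalent to that of $H^{1+s}(\Omega)$ \cite{Oswald}, but the proofs do not need this.

Assumptions (E1) and (E2) follow from (W1) and \eqref{eq:BPX}. Assumption (P) is clear in case (ii). In case (i) let $v\in\V_l$. A node $a$ of level $k$ lies in some $K\in\T_l$, and $v(a)^2\lesssim h_l^{-2}\|v\|_{L^2(K)}^2$. Each $K$ contains a bounded number of such nodes. Hence
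\[
\|I_kv\|_0^2\lesssim h_k^2\sum_av(a)^2\lesssim(h_k/h_l)^2\|v\|_0^2,
\]
which is (P).

Let $\phi_1,\phi_2,\dots$ be the nodal basis of $\V_k$, in any order. A Gauss--Seidel sweep for $F=E_k-(\tau,\cdot)$ starts from $z_0=z$ and sets $z_i=z_{i-1}+t_i\phi_i$, where either
\begin{itemize}
\item[(a)] $t_i$ minimizes $t\mapsto F(z_{i-1}+t\phi_i)$, or
\item[(b)] $t_i=-(F'(z_{i-1}),\phi_i)\big/\big(L_W\|\nabla\phi_i\|_{L^2}^2\big)$.
\end{itemize}
Choice (a) is nonlinear Gauss--Seidel. Choice (b) corresponds to the quadratic local energies of \cite{CHW}.

\begin{lemma}\label{lm:GS}
Both smoothers satisfy {\rm(S)}.
\end{lemma}
\begin{proof}
Write $h=h_k$ and $D=F(z)-F(z^+)$. In both cases (W1) gives
\[
F(z_{i-1})-F(z_i)\ge\frac{\mu_W}2t_i^2\|\nabla\phi_i\|_{L^2}^2,\qquad|(F'(z_i),\phi_i)|\le2L_W|t_i|\,\|\nabla\phi_i\|_{L^2}^2 .
\]
We have $\|\nabla\phi_i\|_{L^2}^2\simeq h^{d-2}$ and $\|\sum_ic_i\phi_i\|_0^2\simeq h^d\sum_ic_i^2$. So the first inequality yields
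\[
h^{-2}\|z^+-z\|_0^2\simeq h^{d-2}\sum_it_i^2\lesssim D .
\]
Write $j\sim i$ if the supports of $\phi_i$ and $\phi_j$ overlap. The second inequality yields
\[
|(F'(z^+),\phi_i)|\le|(F'(z_i),\phi_i)|+L_W\int_\Omega|\nabla(z^+-z_i)|\,|\nabla\phi_i|\dd x\lesssim h^{d-2}\sum_{j\sim i}|t_j| .
\]
Thus $\|F'(z^+)\|_0^2\lesssim h^{-d}\sum_i(F'(z^+),\phi_i)^2\lesssim h^{d-4}\sum_it_i^2\lesssim h^{-2}D$.
\end{proof}

It remains to verify (AP). This is the only place where regularity is needed, and it is needed only for the solution.
\begin{itemize}
\item[(R)] (Regular solution): $\|u^*\|_{W^{2,d}(\Omega)}\le R$ and $\|\nabla(u^*-u)\|_{L^d}\le Rh_J$.
\end{itemize}

\begin{lemma}\label{lm:R}
Condition {\rm(R)} holds, with $R$ independent of $J$, in each of the following cases.
\begin{enumerate}
\item $\Omega$ is a convex polygon. Here one can take $R\lesssim\|f\|_{L^2}$.
\item $d=2$ and $u^*\in H^2(\Omega)$.
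\item $d=3$, $u^*\in H^3(\Omega)$, and the degree is at least two.
\end{enumerate}
\end{lemma}
\begin{proof}
By (W1) and Galerkin orthogonality,
\[
\|\nabla(u^*-u)\|_{L^2}\le(L_W/\mu_W)\|\nabla(u^*-I_Ju^*)\|_{L^2}.
\]
This proves (2). In case (3) we have $H^3\subset W^{2,3}$, so $\|\nabla(u^*-I_Ju^*)\|_{L^3}\lesssim h_J\|u^*\|_{H^3}$. An inverse inequality gives $\|\nabla(u-I_Ju^*)\|_{L^3}\lesssim h_J^{-1/2}h_J^2\|u^*\|_{H^3}$, and (3) follows.

For (1) we need the classical bound $\|u^*\|_{H^2}\lesssim\|f\|_{L^2}$, whose proof we recall. Let $a(x)$ be a measurable symmetric matrix with eigenvalues in $[\mu_W,L_W]$. In two dimensions it satisfies the Cordes condition. Hence, on a bounded convex domain, the equation $-a:D^2z=f$ has a unique solution $z\in H^2\cap H_0^1$, and $\|z\|_{H^2}\lesssim\|f\|_{L^2}$ \cite{Talenti,SmearsSuli}. Taking $a=D^2W(\nabla w)$ defines a map $w\mapsto z$ on $H_0^1$ with relatively compact range.

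This map is continuous. Indeed, let $w_n\to w$ in $H_0^1$. Along a subsequence the coefficients converge boundedly almost everywhere and the solutions converge weakly in $H^2$. The limit solves the equation for $w$, and uniqueness identifies it. By Schauder's theorem there is a fixed point $z$. The chain rule gives $-\diver DW(\nabla z)=f$, so $z=u^*$.
\end{proof}

Under (R), standard interpolation estimates give $\|\nabla(u-I_ku^*)\|_{L^d}\lesssim Rh_k$ for all $k$. We have $P_lu=P_l(u-I_{l-1}u^*)$ for $l\ge1$, and $\|u\|_1\lesssim R$. Therefore
\begin{equation}\label{eq:usmooth}
\|P_lu\|_1\lesssim Rh_l,\qquad\|\nabla(u-\Pi_ku)\|_{L^d}\lesssim Rh_k .
\end{equation}
In case (i) the second bound follows from the first and Lemma~\ref{lm:Pi}. In case (ii) it follows from $u-\Pi_ku=(I-\Pi_k)(u-I_ku^*)$.

\begin{lemma}\label{lm:AP}
If {\rm(W1)}, {\rm(W2)} and {\rm(R)} hold, then {\rm(AP)} holds with $\sigma=\alpha/2$ and $B\lesssim1+R^\alpha$.
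\end{lemma}
\begin{proof}
Let $v\in\V_k$ and $v_j=P_jv$. Put
\[
Z:=(1+R^\alpha)\sum_{j\le k}2^{-\alpha(k-j)}\|\nabla v_j\|_{L^2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:BPX}, $Z\lesssim(1+R^\alpha)2^{-\sigma k}\|v\|_{1+\sigma}$. So it suffices to prove $\|A(v)-A_k(v)\|_{-1}\lesssim Z$.

We first note that
\begin{equation}\label{eq:multiplier}
\|\zeta\|_{L^d(\Omega)}\lesssim Rh_k\quad\Longrightarrow\quad\big\||\zeta|^\alpha\nabla v\big\|_{L^2}\lesssim Z .
\end{equation}
Indeed, let $1/q=1/2-\alpha/d$. H\"older's inequality and an inverse inequality give
\[
\big\||\zeta|^\alpha\nabla v_j\big\|_{L^2}\le\|\zeta\|_{L^d}^\alpha\|\nabla v_j\|_{L^q}\lesssim(Rh_k)^\alpha h_j^{-\alpha}\|\nabla v_j\|_{L^2},
\]
and we sum over $j$.

Define $a(\xi,g)=DW(\xi+g)-DW(\xi)$. Then $a(\xi,0)=0$, and
\begin{equation}\label{eq:flux}
|a(\xi',g')-a(\xi,g)|\le L_W|g'-g|+M|\xi'-\xi|^\alpha|g| .
\end{equation}
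For $w\in\V_k$ we have
\[
(A(v)-A_k(v),w)=\int_\Omega\big(a(\nabla u,\nabla v)-a(\nabla\Pi_ku,\nabla v)\big)\cdot\nabla w\dd x .
\]
So \eqref{eq:flux}, \eqref{eq:usmooth} and \eqref{eq:multiplier} give $\|Q_kA(v)-A_k(v)\|_{-1}\lesssim Z$.

It remains to bound $(I-Q_k)A(v)$. Extend $\nabla v_j$ and $\Phi:=a(\nabla u,\nabla v)$ by zero to $\R^d$. We claim that
\begin{equation}\label{eq:shift}
\|\Phi(\cdot+y)-\Phi\|_{L^2(\R^d)}\lesssim Z,\qquad|y|\le h_k .
\end{equation}
Let $\zeta(x)=\nabla u(x+y)-\nabla u(x)$ if $x$ and $x+y$ both lie in $\Omega$, and $\zeta(x)=0$ otherwise. Since $\nabla u^*$ has an extension to $W^{1,d}(\R^d)$, (R) gives $\|\zeta\|_{L^d}\lesssim R(|y|+h_J)\lesssim Rh_k$. By \eqref{eq:flux} and $a(\xi,0)=0$, almost everywhere in $\R^d$,
\[
|\Phi(x+y)-\Phi(x)|\le L_W|\nabla v(x+y)-\nabla v(x)|+M|\zeta(x)|^\alpha|\nabla v(x)| .
\]
The last term is covered by \eqref{eq:multiplier}.

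For the first term, let $g$ equal $\nabla v_j$ on one element $K\in\T_j$ and vanish elsewhere. The symmetric difference of $K$ and $K-y$ has measure $\lesssim|y|h_j^{d-1}$. On their intersection, $|g(x+y)-g(x)|\lesssim|y|h_j^{-1}\|g\|_{L^\infty}$. Hence $\|g(\cdot+y)-g\|_{L^2}^2\lesssim|y|h_j^{-1}\|g\|_{L^2}^2$. At almost every point at most two elements contribute, so
\[
\|\nabla v_j(\cdot+y)-\nabla v_j\|_{L^2}\lesssim2^{-(k-j)/2}\|\nabla v_j\|_{L^2}.
\]
As $\alpha\le1/2$, summation over $j$ proves \eqref{eq:shift}.

Let $\tilde\Phi$ be the convolution of $\Phi$ with a standard mollifier of radius $h_k$. The gradient of the mollifier has mean zero, so \eqref{eq:shift} implies
\[
\|\Phi-\tilde\Phi\|_{L^2}+h_k\|\diver\tilde\Phi\|_{L^2}\lesssim Z .
\]
If $w\in\V$ and $Q_kw=0$, then $2^k\|w\|_0\le\|w\|_1$. Therefore
\[
(A(v),w)=\int_\Omega(\Phi-\tilde\Phi)\cdot\nabla w\dd x-\int_\Omega w\diver\tilde\Phi\dd x\lesssim Z\|w\|_1 .
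\]
Thus $\|(I-Q_k)A(v)\|_{-1}\lesssim Z$.
\end{proof}

All assumptions are now verified, and we obtain the result announced in the introduction.

\begin{theorem}\label{thm:FE}
Assume {\rm(W1)} and {\rm(W2)}. Suppose that $\Omega$ is a convex polygon and $f\in L^2(\Omega)$, or more generally that {\rm(R)} holds. Use the restriction {\rm(i)} or {\rm(ii)} and the smoother {\rm(a)} or {\rm(b)}. Then the conclusion of Theorem~\ref{thm:main} holds, with $s_0$, $C_s$ and $\nu_s$ depending on $R$ but not on $J$.

In particular, for $0<s\le s_0$ and $0<\rho<1$ there is $\nu_0$, independent of $J$, such that for $\nu\ge\nu_0$ and every $u^0\in\V$ the FAS iterates satisfy
\[
\|\nabla(u^n-u)\|_{L^2}\lesssim\|u^n-u\|_{1+s}\le\rho^n\|u^0-u\|_{1+s}.
\]
For every $u^0$ we have $\|u^0-u\|_{1+s}\lesssim h_J^{-s}\|\nabla(u^0-u)\|_{L^2}$, and for $u^0=0$ we have $\|u^0-u\|_{1+s}\lesssim R$.
\end{theorem}
\begin{proof}
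Combine Lemmas~\ref{lm:GS}--\ref{lm:AP} with Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. The last two bounds follow from \eqref{eq:inverse} and \eqref{eq:usmooth}, since $s\le1/2$.
\end{proof}

\begin{remark}
The projections $Q_k$ are never computed in case (i). The algorithm uses only the numbers $(E'(v),\phi_i)$, which pass from level to level by the transpose of the prolongation. With linear elements and the smoother (b), one cycle therefore costs $O(\nu\dim\V)$ arithmetic operations and evaluations of $DW$.
\end{remark}

\subsection{A Counterexample for Rough Data}
In Theorem~\ref{thm:main} the iterate may be arbitrarily rough, but (AP) restricts the solution. We show that some such restriction is necessary, even for a moderate nonlinearity.

Let $\Omega=(0,1)$ and $h_k=2^{-k-1}$. We use linear elements, injection, and nonlinear Gauss--Seidel in which the nodes that are new on level $k$ are relaxed first. The verification of (E1), (E2), (P) and (S) given above applies equally in one dimension.

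\begin{proposition}
For every $\nu\ge1$ there are $J$, $f$ and $W\in C^2(\R)$, with $1\le W''\le3$ and $W''$ Lipschitz with constant at most $8$, such that $\FAS_\nu$ has an orbit of period two. Hence {\rm(AP)} cannot be removed from Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Let $c=\cos\pi h_J$ and $\kappa=1+c^{-2\nu}$, and take $J$ so large that $\kappa\le3$. Let $W''$ equal $1$ for $|\xi|\le1/4$, equal $\kappa$ for $|\xi|\ge1/2$, and be linear in between. Let $u\in\V$ have the slopes $+1,-1,+1,\dots$ on consecutive elements. Choose $f\in\V$ so that $u$ is the minimizer. Then $\Pi_ku=0$ for $k<J$.

If the error $e$ is small enough, the whole cycle stays in the region where
\[
(A_k(z),w)=\int_0^1z'w'\dd x\quad(k<J),\qquad(A(z),w)=\kappa\int_0^1z'w'\dd x .
\]
In one dimension $\int_0^1(e-\Pi_ke)'w'\dd x=0$ for $w\in\V_k$. So by \eqref{eq:Fk}, the minimizer of $F_k$ is $(1-\kappa)\Pi_ke$ for $k<J$. In particular $x_0=(1-\kappa)\Pi_0e$.

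Suppose that $x_{k-1}=(1-\kappa)\Pi_{k-1}e$. Then $y_k=(1-\kappa)e$ at the nodes of level $k-1$. If $k<J$, relaxation at the new nodes produces the minimizer of $F_k$, and further relaxation leaves it unchanged. By induction, $y_J=(1-\kappa)e$ at the nodes of level $J-1$.

Now take a small $\theta>0$. Let $e$ equal $\theta\sin\pi x$ at the nodes of level $J-1$, and $c^{-1}\theta\sin\pi x$ at the other nodes. On level $J$, relaxation replaces a nodal value by the mean of its two neighbors. After $\nu$ sweeps the values are $(1-\kappa)c^{2\nu}\theta\sin\pi x$ at the nodes of level $J-1$, and $(1-\kappa)c^{2\nu-1}\theta\sin\pi x$ at the others. Thus
\[
x_J=(1-\kappa)c^{2\nu}e=-e .
\]
The same computation applies to $-e$, so the iteration alternates between $u+e$ and $u-e$.
\end{proof}

\end{document}
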